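\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Ball}{\mathbf{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Superlinear Convergence of the Multiobjective Variable Metric Method without Assumptions on the BFGS Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the variable metric method of Chen, Li and Yang for multiobjective optimization, which uses one BFGS matrix for all objectives and an aggregated Armijo line search. Its superlinear convergence was known under the hypothesis that the generated matrices are uniformly positive definite and approximate the aggregated Hessian. We remove this hypothesis without changing the method. For H\"older continuous Hessians and any positive definite initial matrix, the method converges locally and Q-superlinearly near every Pareto critical point with affinely independent gradients that satisfies the strong second-order sufficient condition. The aggregated Hessian may be indefinite. If all multipliers are positive, the error is at most $2^{-k^2/(2a)}$ for every $a>n-m$ and all large $k$, where $n$ and $m$ count the variables and the objectives. Examples show that convergence can be merely linear when the multiplier is not unique, and that the method can fail to converge for two strongly convex objectives. One additional line search test makes it globally convergent on strongly convex problems.

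\medskip
\noindent\textbf{Keywords} Multiobjective optimization $\cdot$ Variable metric method $\cdot$ BFGS update $\cdot$ Superlinear convergence

\noindent\textbf{Mathematics Subject Classification} 90C29 $\cdot$ 90C30 $\cdot$ 90C53
\end{abstract}

\section{Introduction}

We consider the multiobjective optimization problem
\begin{equation}\tag{MOP}\label{MOP}
\min_{x\in\R^n}F(x),
\end{equation}
where $F:\R^n\to\R^m$ has second derivatives that are locally H\"older continuous with some exponent $\nu\in(0,1]$. The objectives usually conflict, and solutions are understood in the sense of Pareto.

Descent methods solve (\ref{MOP}) without weights chosen in advance. The steepest descent method \cite{FS} needs one quadratic program per iteration, but it may be slow. Newton's method \cite{FGS} and the quasi-Newton method of Povalej \cite{Pov} keep one matrix for each objective. For methods of this type, Prudente and Souza \cite{PS1,PS2} obtained Q-superlinear convergence with BFGS updates when every objective is locally strongly convex. The price is $m$ matrices and a quadratically constrained subproblem. Ansary and Panda \cite{AP} used a single matrix, so that the direction solves
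\begin{equation}\label{sub}
\min_{d\in\R^n}\ \max_{i=1,\dots,m}\ \nabla F_i(x_k)^\T d+\tfrac12 d^\T B_kd ,
\end{equation}
which is again a quadratic program. Later one-matrix methods include the limited memory method of Lapucci and Mansueto \cite{LM}, which is R-linearly convergent on strongly convex problems, and the modified BFGS method of Yang \cite{Yang} for nonconvex problems.

Chen, Li and Yang \cite{CLY} combined (\ref{sub}) with an Armijo search on the weighted sum $F_{\lambda^k}=\sum_i\lambda_i^kF_i$, where $\lambda^k$ is the multiplier of (\ref{sub}), and called the method VMM-BFGS. Their superlinear convergence theorem \cite[Theorem 4]{CLY} assumes that $B_k$ and $B_k^{-1}$ are bounded and that $B_k$ is close to $\nabla^2F_{\lambda^k}(x_k)$ in all directions. The analysis also presupposes the Dennis--Mor\'e condition \cite{DM}
\begin{equation}\label{DMc}
\|(B_k-\nabla^2F_{\lambda^k}(x_k))d_k\|=o(\|d_k\|).
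\end{equation}
These properties are not derived from the BFGS formula. The recent one-matrix result of Chen and Yang \cite[Theorem 3.1]{CY} likewise assumes a condition of the form (\ref{DMc}), together with convergence, unit steps and a positive definite aggregated Hessian. Global convergence of VMM-BFGS was left open in \cite{CLY} and again in \cite[Remark 3.3]{CTY}. This leaves two questions. Does VMM-BFGS converge superlinearly under assumptions on the problem alone? Does it converge from every starting point?

We answer the first question affirmatively in Theorems \ref{t:main} and \ref{t:localmain}. The method is unchanged, the initial matrix is any positive definite matrix, and positive curvature is required only of the aggregated Hessian on the span of the critical cone. Boundedness of the matrices, condition (\ref{DMc}) and unit steps all become conclusions. We also show that the ratios of successive errors are summable, so the error is at most $(K/k)^k$. For affinely independent gradients and positive multipliers, the bound improves to $2^{-k^2/(2a)}$ for every $a>n-m$. For comparison, the non-asymptotic bounds for scalar BFGS in \cite{RN,JJM} have the form $\exp(-ck\ln k)$, and the faster rates in \cite{KMT} use Hessian information to select the curvature pairs. Our bounds are asymptotic. The answer to the second question is negative, even for $n=1$ and two strongly convex objectives, and we give a safeguard for strongly convex problems.

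Several of our tools are classical. The trace--determinant potential is due to Byrd and Nocedal \cite{BN89}, who also treated arbitrary initial matrices in reduced Hessian methods \cite{BN91}. Adding curvature normal to the constraints is the augmented Lagrangian device; see \cite{Tapia} for its use with secant updates. Viewing the inverse update as a perturbed projection is in the spirit of Ge and Powell \cite{GP}, and a summable slack in a line search was used by Li and Fukushima \cite{LF}. The particular difficulty here is that the function used in the line search and in the update changes with $\lambda^k$, which in turn depends on $B_k$. We handle this with one Lyapunov function that couples the criticality measure to the matrix potential.

Sect.~2 fixes the notation and Sect.~3 describes the method. Sect.~4 deals with global convergence and with convergence of the whole sequence near a regular point. The superlinear rates are proved in Sect.~5. Sect.~6 tests the hypotheses and the rate on examples, and Sect.~7 concludes.

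\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Ball[x,R]$ for a closed ball, $JF$ for the Jacobian and $\Delta_m$ for the unit simplex in $\R^m$. Vectors are ordered componentwise, and symmetric matrices by semidefiniteness. For $\lambda\in\Delta_m$ let $F_\lambda=\sum_i\lambda_iF_i$, and put
\[
r(x)=\min_{\lambda\in\Delta_m}\|\nabla F_\lambda(x)\|,\qquad \Lambda(x)=\{\lambda\in\Delta_m:\nabla F_\lambda(x)=0\}.
\]

\begin{defi}
A point $x^*$ is a \emph{Pareto optimum} if $F(x)\le F(x^*)$ implies $F(x)=F(x^*)$. It is \emph{Pareto critical} \cite{FS} if no $d$ satisfies $\nabla F_i(x^*)^\T d<0$ for all $i$, or equivalently if $r(x^*)=0$. The elements of $\Lambda(x^*)$ are its \emph{multipliers}, and $C(x^*)=\{d:JF(x^*)d\le0\}$ is its \emph{critical cone}. We set $T(x^*)=\operatorname{span}C(x^*)$.
\end{defi}

For $\lambda\in\Lambda(x^*)$ and $d\in C(x^*)$, the nonpositive numbers $\lambda_i\nabla F_i(x^*)^\T d$ sum to zero. Hence
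\begin{equation}\label{Tsub}
T(x^*)\subset\{d:\nabla F_i(x^*)^\T d=0\text{ whenever }\lambda_i>0\}.
\end{equation}
In particular, $T(x^*)=\ker JF(x^*)$ if some multiplier has only positive components.

\begin{defi}
A Pareto critical point $x^*$ is \emph{regular} if
\begin{itemize}
\item[(R1)] the matrix $A=\nabla^2F_\lambda(x^*)$ is the same for all $\lambda\in\Lambda(x^*)$, and
\item[(R2)] $d^\T Ad>0$ for all nonzero $d\in T(x^*)$.
\end{itemize}
\end{defi}

Condition (R1) holds when the multiplier is unique, and therefore under the affine independence of the gradients in \cite[Assumption 4]{CLY}. If the multiplier is positive, (R2) is the second-order condition in \cite[Assumption 3]{CLY}.

\begin{lem}\label{l:stable}
Let $x^*$ be Pareto critical with affinely independent gradients $\nabla F_1(x^*),\dots,\nabla F_m(x^*)$ and multiplier $\lambda^*$. Suppose that the strong second-order sufficient condition holds:
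\begin{equation}\label{SSOSC}
d^\T\nabla^2F_{\lambda^*}(x^*)d>0\quad\text{for all $d\ne0$ with $\nabla F_i(x^*)^\T d=0$ whenever $\lambda_i^*>0$.}
\end{equation}
Then every Pareto critical point $\bar x$ near $x^*$ is regular and has $\rank JF(\bar x)=m-1$. Its multiplier is unique and tends to $\lambda^*$ as $\bar x\to x^*$.
\end{lem}

\begin{proof}
Affine independence persists near $x^*$. At a critical point it gives the rank and the uniqueness of the multiplier, and convergence of the multipliers follows from the compactness of $\Delta_m$. Suppose that (R2) fails at critical points $z_j\to x^*$, for unit vectors $v_j\in T(z_j)$. By (\ref{Tsub}), $\nabla F_i(z_j)^\T v_j=0$ whenever $\lambda_i^*>0$ and $j$ is large. An accumulation point of $\{v_j\}$ then contradicts (\ref{SSOSC}).
\end{proof}

We also use Hoffman's bound \cite{Hof}: the distance from a point to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the largest violation at that point. The constant depends only on the system.

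\section{Variable Metric Method with BFGS for MOPs}

The method solves (\ref{sub}) through its dual.

\begin{algo}\label{alg}
Choose $x_0\in\R^n$, a symmetric positive definite $B_0$, $\sigma,\gamma\in(0,1)$ and $\eta\in(0,\infty]$. For $k=0,1,\dots$:
\begin{enumerate}
\item Let $\lambda^k$ be any minimizer of $\nabla F_\lambda(x_k)^\T B_k^{-1}\nabla F_\lambda(x_k)$ over $\Delta_m$. Set
\[
g_k=\nabla F_{\lambda^k}(x_k),\qquad d_k=-B_k^{-1}g_k,\qquad\theta_k=\tfrac12g_k^\T d_k .
\]
Stop if $d_k=0$, that is, if $x_k$ is Pareto critical.
\item Let $\alpha_k$ be the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ such that
\begin{align}
F_{\lambda^k}(x_k+\alpha d_k)-F_{\lambda^k}(x_k)&\le\sigma\alpha\theta_k,\label{arm}\\
F_i(x_k+\alpha d_k)-F_i(x_k)&\le\sigma\alpha\theta_k+\eta/(k+1)^2,\qquad i=1,\dots,m.\label{safe}
\end{align}
\item Set $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$ and $y_k=\nabla F_{\lambda^k}(x_{k+1})-g_k$. If $s_k^\T y_k\le0$, set $B_{k+1}=B_k$. Otherwise set
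\begin{equation}\label{bfgs}
B_{k+1}=B_k-\frac{B_ks_ks_k^\T B_k}{s_k^\T B_ks_k}+\frac{y_ky_k^\T}{s_k^\T y_k}.
\end{equation}
\end{enumerate}
\end{algo}

For $\eta=\infty$ the test (\ref{safe}) is void. Algorithm \ref{alg} is then VMM-BFGS of \cite{CLY}, run with zero tolerance and a general $B_0$; here $\theta_k$ is the optimal value of (\ref{sub}). Unless stated otherwise, our results hold for every $\eta\in(0,\infty]$. The inverse form of (\ref{bfgs}) is
\begin{equation}\label{inv}
B_{k+1}^{-1}=\Big(I-\frac{s_ky_k^\T}{s_k^\T y_k}\Big)B_k^{-1}\Big(I-\frac{y_ks_k^\T}{s_k^\T y_k}\Big)+\frac{s_ks_k^\T}{s_k^\T y_k}.
\end{equation}

Put $r_k=r(x_k)$ and $\psi_k=\tr B_k-\ln\det B_k-n\ge0$. At a noncritical iterate, put also
\[
u_k=\frac{d_k}{\|d_k\|},\quad \tau_k=-g_k^\T u_k,\quad c_k=\frac{\tau_k}{\|g_k\|},\quad q_k=u_k^\T B_ku_k,\quad b_k=\frac{\|B_ku_k\|^2}{q_k},
\]
and $\omega_k=(b_k-1-\ln b_k)-2\ln c_k$, a sum of two nonnegative terms. From $g_k=-B_kd_k$ we get
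\begin{equation}\label{ids}
q_k=\tau_k/\|d_k\|=b_kc_k^2,\qquad \alpha_k\theta_k=-\tfrac12\tau_k\|s_k\|.
\end{equation}

\begin{lem}\label{l:basic}
Let $x_k$ be noncritical. Then the line search terminates, and the following statements hold.
\begin{itemize}
\item[\rm(a)] $\nabla F_\lambda(x_k)^\T u_k\le-\tau_k$ for all $\lambda\in\Delta_m$, and $0<\tau_k\le r_k\le\|g_k\|$.
\item[\rm(b)] If all $\|\nabla^2F_i\|\le L$ on the segment $[x_k,x_k+s_k/\gamma]$, then $\|s_k\|\ge\tau_k\min\{1/b_k,\gamma/L\}$.
\item[\rm(c)] $b_k\le2(1+\omega_k)$, $c_k\ge\exp(-\omega_k/2)$, and $\|B_k\|,\|B_k^{-1}\|\le\exp(1+\psi_k)$.
\item[\rm(d)] If $s_k^\T y_k>0$, then
\[
\psi_{k+1}=\psi_k+\zeta_k-\omega_k,\qquad\text{where}\quad\zeta_k=\frac{\|y_k\|^2}{s_k^\T y_k}-1-\ln\frac{s_k^\T y_k}{\|s_k\|^2}.
\]
\end{itemize}
\end{lem}

\begin{proof}
The optimality of $\lambda^k$ means that $(\nabla F_\lambda(x_k)-g_k)^\T B_k^{-1}g_k\ge0$ for all $\lambda\in\Delta_m$. With the Cauchy--Schwarz inequality this gives (a). In particular $\nabla F_i(x_k)^\T d_k\le2\theta_k<\sigma\theta_k$ for all $i$, so the line search terminates.

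If $\alpha_k=1$, then $\|s_k\|=\tau_k/q_k\ge\tau_k/b_k$. Otherwise the step $s=s_k/\gamma$ violates (\ref{arm}) or (\ref{safe}). In both cases some $i$ satisfies
\[
-\tfrac\sigma2\tau_k\|s\|<F_i(x_k+s)-F_i(x_k)\le-\tau_k\|s\|+\tfrac L2\|s\|^2 .
\]
Thus $\|s\|\ge\tau_k/L$, which proves (b).

If $t>0$ and $t-1-\ln t\le w$, then $\exp(-1-w)\le t\le2(1+w)\le\exp(1+w)$, because $\ln t\le t/2$. We apply this to $b_k$ and to the eigenvalues of $B_k$. Together with $-2\ln c_k\le\omega_k$, it gives (c).

Part (d) is the identity of Byrd and Nocedal \cite{BN89}. It follows from (\ref{ids}) and the formulas $\tr B_{k+1}=\tr B_k-b_k+\|y_k\|^2/s_k^\T y_k$ and $\det B_{k+1}=(s_k^\T y_k/s_k^\T B_ks_k)\det B_k$.
\end{proof}

\section{Convergence Analysis for the Variable Metric Method}

\subsection{Global Convergence}

The aggregated test (\ref{arm}) alone does not give global convergence.

\begin{exam}\label{e:cycle}
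Let $\eta=\infty$, let $\sigma,\gamma\in(0,1)$ be arbitrary, and put $c=(1-\sigma)/2$. Choose an integer $N\ge3$ so large that $h=cN$ satisfies $h>4$ and $h(1-4/h)^{N-1}>2$. This is possible because $(1-4/h)^{N-1}\to\exp(-4/c)$ as $N\to\infty$. On $\R$, consider
\[
F_1(x)=\tfrac12(x-1)^2+c\max\{x,0\}^N,\qquad F_2(x)=F_1(-x).
\]
These functions are strongly convex and their minimizers differ, so every Pareto critical point is regular.

Let $B_0=1$ and $x_0=-b$ with $b\in J=[1-4/h,1]$. Then
\[
F_2'(x_0)=1-b-hb^{N-1}<-1-b=F_1'(x_0).
\]
So $\lambda^0=(1,0)$ and $d_0=1+b$. The unit step is accepted, since $F_1(1)-F_1(-b)=c-\frac12(1+b)^2\le-\frac\sigma2(1+b)^2$. Thus $x_1=1$ and $B_1=(h+1+b)/(1+b)>1$.

Now $F_1'(1)=h>2=F_2'(1)$, so $\lambda^1=(0,1)$ and $d_1=-2/B_1\in[-4/h,0)$. Since $F_2''=1$ on $[0,1]$, we have $F_2(1+d_1)-F_2(1)=(\frac12-B_1)d_1^2\le\theta_1\le\sigma\theta_1$. The unit step is accepted again, and we arrive at $x_2\in J$ and $B_2=1$.

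By symmetry the pattern repeats. Hence $x_{2k+1}=(-1)^k$ and $r_k\ge1$ for all $k$. For a whole interval of starting points, no accumulation point is Pareto critical.
\end{exam}

A finite $\eta$ rules this out.

\begin{theo}\label{t:global}
Let all $F_i$ be strongly convex, and let Algorithm \ref{alg} generate an infinite sequence. If $\eta<\infty$, then $\{x_k\}$ converges to a Pareto optimum $x^*$ with $F_i(x^*)\le F_i(x_0)+2\eta$ for all $i$. If $\eta=\infty$ and $\{x_k\}$ converges, then its limit is a Pareto optimum.
\end{theo}

\begin{proof}
Let $\eta<\infty$. By (\ref{safe}) and (\ref{ids}), the quantity $F_i(x_k)+\eta\sum_{j>k}j^{-2}$ decreases by at least $\frac\sigma2\tau_k\|s_k\|$ in iteration $k$. Hence $F_i(x_k)\le F_i(x_0)+2\eta$. It also follows that $\{x_k\}$ is bounded, $\{F(x_k)\}$ converges and $\tau_k\|s_k\|\to0$. These three properties hold as well if $\eta=\infty$ and $\{x_k\}$ converges.

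Boundedness and strong convexity give $s_k^\T y_k>0$ and $\zeta_k\le K$ for a constant $K>0$. By Lemma \ref{l:basic}(d), $\sum_{j<k}\omega_j\le\psi_0+Kk$. So $\omega_k\le K+1$ for infinitely many $k$. For these $k$, Lemma \ref{l:basic}(b),(c) gives $\tau_k\|s_k\|\ge c\|g_k\|^2$ with a fixed $c>0$. Therefore a subsequence of $(x_k,\lambda^k)$ converges to a pair $(x^*,\lambda^*)$ with $\nabla F_{\lambda^*}(x^*)=0$.

The point $x^*$ is the unique minimizer of $F_{\lambda^*}$, so it is a Pareto optimum. Since $\{F(x_k)\}$ converges, $F_{\lambda^*}(x_k)\to F_{\lambda^*}(x^*)$. Strong convexity then gives $x_k\to x^*$.
\end{proof}

\subsection{Strong Convergence}

We now drop convexity and fix a regular point $x^*$, with $A$ as in (R1) and $T=T(x^*)$. Let $\Pi$ be the orthogonal projector onto $T^\perp$. By (R2) and a Schur complement argument, $G=A+t\Pi$ is positive definite for large $t$, and $Gv=Av$ for $v\in T$. Algorithm \ref{alg} is invariant under the change of variables $x\mapsto G^{1/2}x$, $B_k\mapsto G^{-1/2}B_kG^{-1/2}$. The assertions of the theorems below are invariant too, up to the values of constants. In the proofs we may therefore assume that
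\begin{equation}\label{norm}
Av=v\qquad\text{for all }v\in T.
\end{equation}

Put $e_k=\|x_k-x^*\|$. Let $L\ge1$ bound all $\|\nabla^2F_i\|$ on $\Ball[x^*,1]$. On this ball $r$ is $L$-Lipschitz, so $r_k\le Le_k$. The letter $K$ denotes positive constants that may change from line to line and do not depend on $k$ or on the radius $R$.

Every $d_k$ is a descent direction for all objectives, so it almost lies in $T$, whatever $B_k$ is. This is why the curvature of $A$ outside $T$ plays no role.

\begin{lem}\label{l:sec}
Assume (\ref{norm}). There is $K_0$ such that, for all $R\le1$ and $\lambda\in\Delta_m$,
\begin{align}
\|\nabla^2F_\lambda(z)-A\|&\le K_0(R^\nu+\|\nabla F_\lambda(x)\|),\label{hess}\\
\dist(u_k,T)+\|Au_k-u_k\|&\le K_0e_k,\label{tang}\\
\|\nabla F_\lambda(x_{k+1})-\nabla F_\lambda(x_k)-s_k\|&\le K_0(R^\nu+\|\nabla F_\lambda(x_k)\|)\|s_k\|,\label{sec}
\end{align}
whenever the points $x,z,x_k,x_{k+1}$ that occur lie in $\Ball[x^*,R]$.
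\end{lem}

\begin{proof}
Hoffman's bound gives $\dist(\lambda,\Lambda(x^*))\le K\|\nabla F_\lambda(x^*)\|\le K(\|\nabla F_\lambda(x)\|+LR)$. Together with (R1) and H\"older continuity, this proves (\ref{hess}). By Lemma \ref{l:basic}(a), $\nabla F_i(x^*)^\T u_k\le Le_k$ for all $i$. Hoffman's bound then gives $\dist(u_k,C(x^*))\le Ke_k$, and (\ref{tang}) follows from (\ref{norm}). For (\ref{sec}), integrate $\nabla^2F_\lambda(x_k+ts_k)s_k-s_k$ over $t\in[0,1]$, use the first two estimates, and enlarge $K_0$.
\end{proof}

The next lemma is the central estimate. Its constants do not depend on $B_k$. It shows that an iteration which fails to reduce $r_k$ must reduce $\psi_k$ enough to compensate.

\begin{lem}\label{l:lyap}
Assume (\ref{norm}) and let $\mu\in(0,1]$. There exist $R\in(0,1]$, $K>0$, $\kappa\ge2$ and $\beta\in(0,1)$ such that every iteration with $x_k,x_{k+1}\in\Ball[x^*,R]$ and $s_k^\T y_k\ge\mu\|s_k\|^2$ satisfies
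\begin{itemize}
\item[\rm(a)] $\|s_k\|\le4r_k/\mu$,
\item[\rm(b)] $\psi_{k+1}\le\psi_k-\frac12\omega_k+Ke_k^\nu$,
\item[\rm(c)] $V_{k+1}\le\beta V_k$, where $V_k=r_k\exp(\kappa\psi_k)$.
\end{itemize}
\end{lem}

\begin{proof}
Take $R\le\gamma/3$, so that $x_k+s_k/\gamma\in\Ball[x^*,1]$. We shall decrease $R$ finitely many times.

(a) Taylor's formula gives
\[
F_{\lambda^k}(x_{k+1})-F_{\lambda^k}(x_k)-g_k^\T s_k-\tfrac12s_k^\T y_k=\int_0^1(\tfrac12-t)\,s_k^\T\nabla^2F_{\lambda^k}(x_k+ts_k)s_k\,dt .
\]
Since $\frac12-t$ has integral zero, the right side is at most $KR^\nu\|s_k\|^2$ in absolute value. So (\ref{arm}) and (\ref{ids}) imply
\begin{equation}\label{trap}
-2\tau_k\|s_k\|+s_k^\T y_k\le-\sigma\tau_k\|s_k\|+KR^\nu\|s_k\|^2 .
\end{equation}
Once $KR^\nu\le\mu/2$, this gives $\|s_k\|\le4\tau_k/\mu\le4r_k/\mu$. With $K_1=1+4L/\mu$ we obtain
\begin{equation}\label{crude}
r_{k+1}\le K_1r_k,\qquad e_{k+1}\le K_1e_k .
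\end{equation}

(b) The function $z\mapsto\|z\|^2/u_k^\T z-1-\ln(u_k^\T z)$ vanishes at $u_k$ and equals $\zeta_k$ at $y_k/\|s_k\|$. Both points lie in the convex set $\{z:\|z\|\le L,\ u_k^\T z\ge\mu\}$, on which the function has a Lipschitz constant depending only on $L$ and $\mu$. Hence $\zeta_k\le K\|y_k-s_k\|/\|s_k\|$. We use the bound $\|y_k-s_k\|\le(L+1)\|s_k\|$, and also (\ref{sec}) with radius $\max\{e_k,e_{k+1}\}\le K_1e_k$. This gives a constant $K_2$ with
\[
\zeta_k\le K_2e_k^\nu+K_2\min\{1,\|g_k\|\}.
\]
If $\|g_k\|\ge\exp(K_2)r_k$, then $\frac12\omega_k\ge-\ln c_k\ge\ln(\|g_k\|/r_k)\ge K_2$. Otherwise $\|g_k\|\le\exp(K_2)Le_k$. In both cases $\zeta_k\le\frac12\omega_k+Ke_k^\nu$, and (b) follows from Lemma \ref{l:basic}(d).

(c) Put $\kappa=2+2\ln K_1$. If $\omega_k>1$, then (b) and (\ref{crude}) give
\begin{equation}\label{bad}
V_{k+1}\le K_1\exp(-\kappa/2+\kappa KR^\nu)V_k=\exp(-1+\kappa KR^\nu)V_k .
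\end{equation}
Suppose that $\omega_k\le1$. Lemma \ref{l:basic} gives $b_k\le4$ and $c_k\ge\frac12$, and hence
\begin{equation}\label{good}
r_k\le\|g_k\|\le2\tau_k\le2r_k\le2LR,\qquad \sigma\tau_k\|s_k\|\ge2cr_k^2,
\end{equation}
where $c=\frac\sigma8\min\{\frac14,\frac\gamma L\}$. Choose $\hat\lambda\in\Delta_m$ such that $\hat g=\nabla F_{\hat\lambda}(x_k)$ has norm $r_k$. By (\ref{sec}), part (a) and Lemma \ref{l:basic}(a),
\[
r_{k+1}^2\le\|\nabla F_{\hat\lambda}(x_{k+1})\|^2\le\|\hat g+s_k\|^2+KR^\nu r_k^2\le r_k^2-2\tau_k\|s_k\|+\|s_k\|^2+KR^\nu r_k^2 .
\]
By (\ref{sec}) for $\lambda^k$, (\ref{good}) and part (a), we have $\|s_k\|^2\le s_k^\T y_k+KR^\nu r_k^2$. Inserting this, and then (\ref{trap}) and (\ref{good}), we find that $r_{k+1}^2\le(1-2c+KR^\nu)r_k^2\le(1-c)r_k^2$ for small $R$. With (b) this gives
\begin{equation}\label{good2}
V_{k+1}\le\sqrt{1-c}\,\exp(\kappa KR^\nu)V_k .
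\end{equation}
For small $R$, the factors in (\ref{bad}) and (\ref{good2}) are both less than one.
\end{proof}

\begin{theo}\label{t:local}
Let $x^*$ be regular, let $U$ be a neighbourhood of $x^*$, and let $\mathcal B$ be a compact set of positive definite matrices. There is $\delta>0$ with the following property. If $\|x_l-x^*\|\le\delta$ and $B_l\in\mathcal B$ for some $l$, then Algorithm \ref{alg} stops at, or converges to, a Pareto critical point in $U$. If it does not stop, then
\begin{equation}\label{curv}
\liminf_{k\to\infty}\ s_k^\T y_k/\|s_k\|^2>0 .
\end{equation}
\end{theo}

\begin{proof}
Assume (\ref{norm}) and take the constants of Lemma \ref{l:lyap} for $\mu=\frac12$. Decrease $R$ so that $\Ball[x^*,R]\subset U$ and $K_0(R^\nu+R)\le\frac12$. By (\ref{ids}) and Lemma \ref{l:basic}, $\|d_k\|\le\exp(1+\psi_k)r_k$ and $\|g_k\|=\|B_kd_k\|\le\exp(2+2\psi_k)r_k$. Since $\kappa\ge2$, both norms are at most $8V_k$.

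The potential is bounded on $\mathcal B$ and $r_l\le L\delta$. So we can choose $\delta$ such that $\delta+8V_l/(1-\beta)\le R$. We claim that, for $k\ge l$,
\[
V_k\le\beta^{k-l}V_l,\qquad e_k\le\delta+8V_l\,\frac{1-\beta^{k-l}}{1-\beta}.
\]
This is clear for $k=l$. Suppose that it holds for $k$ and that $x_k$ is noncritical. Since $\|s_k\|\le8V_k$, the second inequality holds for $k+1$, and so $x_k,x_{k+1}\in\Ball[x^*,R]$. Since $\|g_k\|\le8V_k\le R$, estimate (\ref{sec}) gives $s_k^\T y_k\ge\frac12\|s_k\|^2$. Lemma \ref{l:lyap}(c) now gives the first inequality for $k+1$.

For an infinite sequence we have thus shown (\ref{curv}), $\sum_k\|s_k\|<\infty$ and $r_k\le V_k\to0$.
\end{proof}

\section{Local Superlinear Convergence}

We first prove a lemma on perturbed projections. It will supply the quadratic exponent.

\begin{lem}\label{l:count}
Let $\{D_k\}$ be a bounded sequence of real symmetric $p\times p$ matrices, let $v_k\in\R^p$ be unit vectors, and put $Q_k=I-v_kv_k^\T$. Suppose that $\rho_k\in(0,1]$ and
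\begin{equation}\label{model}
\|D_{k+1}-Q_kD_kQ_k\|\le\epsilon_k,\qquad\|D_kv_k+\rho_kv_{k+1}\|\le\xi_k\rho_k+\epsilon_k ,
\end{equation}
where $\xi_k,\epsilon_k\ge0$, $\xi_k\to0$ and $\epsilon_k^{1/k}\to0$. Then, for every $a>p-1$,
\[
\sum_{j<k}\log_2(1/\rho_j)\ge\frac{k^2}{2a}-O(k).
\]
\end{lem}

\begin{proof}
Let $N(t)$ be the number of indices $k$ with $\rho_k\ge2^{-t}$. We first show that $N(t)\le(p-1)t+o(t)$ as $t\to\infty$.

Put $\delta=2^{-t}/t$, and let $l$ be the least integer with $l\ge\sqrt t$ and $\sum_{j\ge l}\epsilon_j\le\delta$. For every $c>0$, the tail $\sum_{j\ge k}\epsilon_j$ is eventually below $2^{-ck}$. Hence $l=o(t)$. Moreover, $\chi:=2/t+\sup_{k\ge l}\xi_k$ tends to zero.

Define $\tilde D_l=D_l$ and $\tilde D_{k+1}=Q_k\tilde D_kQ_k$ for $k\ge l$. Then $\|\tilde D_k-D_k\|\le\sum_{j=l}^{k-1}\epsilon_j$, so $\|\tilde D_kv_k+\rho_kv_{k+1}\|\le\xi_k\rho_k+\delta$. With $\mathrm i=\sqrt{-1}$, set
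\[
X_k=I+\frac{\mathrm i}{\delta}\tilde D_k,\qquad Y_k=X_k^{-1},\qquad h_k=v_k^\T Y_kv_k .
\]
Diagonalizing $\tilde D_k$ shows that $Y_k^\T=Y_k$, $|\det X_k|\ge1$, $\|Y_k\|\le1$ and $\|Y_k\tilde D_k\|\le\delta$. In particular $|h_k|\le1$, and
\begin{equation}\label{small}
\|Y_kv_{k+1}\|\le\xi_k+2\delta/\rho_k\le\chi\qquad\text{if $k\ge l$ and $\rho_k\ge2^{-t}$.}
\end{equation}
We have $X_{k+1}=Q_kX_kQ_k+v_kv_k^\T$. In a real orthonormal basis beginning with $v_k$, the cofactor formula and block inversion give
\begin{equation}\label{schur}
\det X_{k+1}=h_k\det X_k,\qquad Y_{k+1}=v_kv_k^\T+Y_k-\frac{Y_kv_kv_k^\T Y_k}{h_k}.
\end{equation}
The first identity shows that $h_k\neq0$.

Let $k$ be as in (\ref{small}). Write $v_k=bv_{k+1}+z$ with $b=v_k^\T v_{k+1}$, so that $\|z\|^2=1-b^2$. Then
\[
|h_k|=|z^\T Y_kz+b(z+v_k)^\T Y_kv_{k+1}|\le1-b^2+2\chi .
\]
By (\ref{schur}),
\[
h_kh_{k+1}=b^2h_k+h_k\,v_{k+1}^\T Y_kv_{k+1}-(v_k^\T Y_kv_{k+1})^2 .
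\]
Each of the last two terms has modulus at most $\chi$. Therefore
\begin{equation}\label{quarter}
|h_kh_{k+1}|\le b^2(1-b^2)+4\chi\le\tfrac14+4\chi .
\end{equation}

Since $\tilde D_{l+1}v_l=0$, we have $|\det X_{l+1}|\le(1+K/\delta)^{p-1}$ with $K=\sup_k\|D_k\|$. So (\ref{schur}) gives $\prod_{k>l}|h_k|\ge(1+K/\delta)^{-(p-1)}$. Take any $N'$ indices $k>l$ with $\rho_k\ge2^{-t}$ and multiply the inequalities (\ref{quarter}). Each $|h_j|\le1$ occurs at most twice, so
\[
(1+K/\delta)^{-2(p-1)}\le(\tfrac14+4\chi)^{N'} .
\]
Taking logarithms gives $N'\le(p-1)t+o(t)$. As $l=o(t)$, the bound on $N(t)$ follows.

Now fix $a>p-1$. There is $K_a$ with $N(t)\le at+K_a$ for all $t\ge0$. If $\rho$ is the $j$th largest of $\rho_0,\dots,\rho_{k-1}$, then $N(\log_2(1/\rho))\ge j$, and so $\log_2(1/\rho)\ge(j-K_a)/a$. Summing over $j=1,\dots,k$ proves the lemma.
\end{proof}

We can now prove the rates.

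\begin{theo}\label{t:main}
Let Algorithm \ref{alg} generate an infinite sequence that converges to a regular point $x^*$. Suppose that at least one of the following conditions holds:
\begin{itemize}
\item[\rm(a)] $d^\T\nabla^2F_i(x^*)d>0$ for all $i$ and all nonzero $d\in C(x^*)$;
\item[\rm(b)] $\{B_k\}$ has a positive definite accumulation point;
\item[\rm(c)] the curvature bound (\ref{curv}) is satisfied.
\end{itemize}
Then the following statements hold.
\begin{itemize}
\item[\rm(i)] The sequences $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, (\ref{DMc}) holds, and $\alpha_k=1$ for all large $k$.
\item[\rm(ii)] The convergence is Q-superlinear, and in fact
\[
\sum_{k=0}^\infty\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}<\infty .
\]
In particular, $\|x_k-x^*\|\le(K/k)^k$ for some $K$ and all $k\ge1$.
\item[\rm(iii)] Suppose that some multiplier of $x^*$ has only positive components, and let $p=n-\rank JF(x^*)$. Then $p\geq1$, and for every $a>p-1$,
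\[
\|x_k-x^*\|\le2^{-k^2/(2a)}\qquad\text{for all large }k.
\]
\end{itemize}
\end{theo}

\begin{proof}
By Lemma \ref{l:basic}(a), all accumulation points of $\{u_k\}$ lie in $C(x^*)$. Hence $C(x^*)\ne\{0\}$. Since $s_k^\T y_k/\|s_k\|^2=u_k^\T\nabla^2F_{\lambda^k}(x^*)u_k+o(1)$, it also follows that (a) implies (c). By Theorem \ref{t:local}, (b) implies (c). We may therefore assume (c), and also (\ref{norm}). Below, $k$ is large and constants may depend on the sequence.

(i) Lemma \ref{l:lyap} applies to all large $k$ with a fixed $\mu>0$. Its parts (a) and (c) give $\|s_k\|=O(\beta^k)$, and hence $e_k=O(\beta^k)$. Thus $\varepsilon_k:=e_k^\nu$ is summable. Its part (b) then shows that $\{\psi_k\}$ is bounded and that $\sum_k\omega_k<\infty$. So $B_k$ and $B_k^{-1}$ are bounded, and $b_k,c_k,q_k\to1$. Consequently
\begin{equation}\label{Bu}
\|(B_k-I)u_k\|^2=b_kq_k-2q_k+1\to0 .
\end{equation}
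Moreover, $\|g_k\|=\tau_k/c_k$ and $\|d_k\|=\tau_k/q_k$ are $O(e_k)$. By (\ref{hess}) and (\ref{tang}), $\nabla^2F_{\lambda^k}(z)u_k-u_k\to0$ uniformly for $z\in[x_k,x_k+d_k]$. With (\ref{Bu}) this proves (\ref{DMc}). It also gives
\[
F_{\lambda^k}(x_k+d_k)-F_{\lambda^k}(x_k)=(-\tfrac12+o(1))\|d_k\|^2,\qquad\theta_k=(-\tfrac12+o(1))\|d_k\|^2 .
\]
Since $\sigma<1$, the unit step eventually satisfies (\ref{arm}). It eventually satisfies (\ref{safe}) too, because $F_i(x_k+d_k)-F_i(x_k)\le2\theta_k+\frac L2\|d_k\|^2$ and $\|d_k\|=O(\beta^k)$.

(ii) By (\ref{sec}) and (\ref{crude}), $y_k=s_k+O(\varepsilon_k\|s_k\|)$. Since $\alpha_k=1$,
\begin{equation}\label{newgrad}
\nabla F_{\lambda^k}(x_{k+1})=g_k+y_k=(I-B_k)s_k+O(\varepsilon_k\|s_k\|).
\end{equation}
Put $\rho_k=\|s_{k+1}\|/\|s_k\|$. Lemma \ref{l:basic}(a), applied in iteration $k+1$ with $\lambda=\lambda^k$, gives $q_{k+1}\|s_{k+1}\|=\tau_{k+1}\le-\nabla F_{\lambda^k}(x_{k+1})^\T u_{k+1}$. Hence
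\begin{equation}\label{rho}
\rho_k\le K\big(|u_{k+1}^\T(B_k-I)u_k|+\varepsilon_k\big).
\end{equation}

Let $E_k=B_k^{-1}-I$ and $P_k=I-u_ku_k^\T$. By (\ref{inv}), there are $l$ and $K_3$ such that $\|E_{k+1}-P_kE_kP_k\|\le K_3\varepsilon_k$ for $k\ge l$. Define
\[
W_l=\|E_l\|I,\qquad W_{k+1}=P_kW_kP_k+K_3\varepsilon_kI,\qquad w_k=u_k^\T W_ku_k .
\]
By induction, $W_k\ge0$ and $-W_k\le E_k\le W_k$. Also $\tr W_{k+1}=\tr W_k-w_k+nK_3\varepsilon_k$. So $\{W_k\}$ is bounded and $\sum_kw_k<\infty$.

Write $|v|_k=(v^\T W_kv)^{1/2}$. The Cauchy--Schwarz inequality for the two semidefinite forms $\frac12(W_k\pm E_k)$ gives $|v^\T E_kz|\le|v|_k|z|_k$. In particular, $\|E_kz\|\le K|z|_k$. Splitting $u_{k+1}$ into $P_ku_{k+1}$ and a multiple of $u_k$ shows that $|u_{k+1}|_k\le\sqrt{w_{k+1}}+\sqrt{w_k}$. Since $B_k-I=-E_k+E_kB_kE_k$, we conclude that
\[
|u_{k+1}^\T(B_k-I)u_k|\le K|u_{k+1}|_k|u_k|_k\le K(w_k+w_{k+1}).
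\]
Thus $\sum_k\rho_k<\infty$ by (\ref{rho}). Because $\rho_k\to0$, we have $e_{k+1}\le\sum_{j>k}\|s_j\|=o(\|s_k\|)$, and so
\begin{equation}\label{es}
e_k/\|s_k\|\to1 .
\end{equation}
Therefore $\Sigma:=\sum_ke_{k+1}/e_k<\infty$. The inequality of arithmetic and geometric means gives $e_k\le e_0(\Sigma/k)^k$.

(iii) Now $T=\ker JF(x^*)$ has dimension $p\ge1$. Let the columns of $Z\in\R^{n\times p}$ be an orthonormal basis of $T$, and set
\[
M_k=Z^\T B_kZ,\quad D_k=M_k^{-1}-I,\quad v_k=\frac{Z^\T u_k}{\|Z^\T u_k\|},\quad Q_k=I-v_kv_k^\T .
\]
The matrices $M_k$ and $M_k^{-1}$ are bounded, and $u_k=Zv_k+O(\varepsilon_k)$ by (\ref{tang}). So (\ref{bfgs}) gives
\[
M_{k+1}=M_k-\frac{M_kv_kv_k^\T M_k}{v_k^\T M_kv_k}+v_kv_k^\T+O(\varepsilon_k).
\]
By (\ref{Bu}), $M_kv_k-v_k\to0$, and hence $M_{k+1}-M_k\to0$. The sum of the first three terms on the right has the bounded inverse $Q_kM_k^{-1}Q_k+v_kv_k^\T$. Therefore
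\begin{equation}\label{D1}
D_{k+1}=Q_kD_kQ_k+O(\varepsilon_k).
\end{equation}

Next we show that the change of multiplier is negligible on $T$. Since $Z^\T\nabla F_i(x^*)=0$ for all $i$,
\[
Z^\T\nabla F_\lambda(x_{k+1})=\int_0^1Z^\T\nabla^2F_\lambda\big(x^*+t(x_{k+1}-x^*)\big)(x_{k+1}-x^*)\,dt
\]
for every $\lambda\in\Delta_m$. For both $\lambda=\lambda^k$ and $\lambda=\lambda^{k+1}$, the Hessian in the integral is $A+O(\varepsilon_k)$. This follows from (\ref{hess}) with $x=x_k$ and $x=x_{k+1}$, respectively. As $e_{k+1}=o(\|s_k\|)$, we get
\[
Z^\T g_{k+1}=Z^\T\nabla F_{\lambda^k}(x_{k+1})+O(\varepsilon_k\|s_k\|).
\]
Insert $g_{k+1}=-B_{k+1}s_{k+1}$ and (\ref{newgrad}), and divide by $\|s_k\|$. The result is $\rho_kM_{k+1}v_{k+1}=(M_k-I)v_k+O(\varepsilon_k)$. Multiplying by $M_k^{-1}$, we obtain
\begin{equation}\label{D2}
\|D_kv_k+\rho_kv_{k+1}\|\le\|M_k^{-1}M_{k+1}-I\|\,\rho_k+O(\varepsilon_k).
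\end{equation}
By (ii), $\varepsilon_k^{1/k}\to0$. So (\ref{D1}) and (\ref{D2}) verify (\ref{model}) after a shift of the index. Lemma \ref{l:count} and (\ref{es}) give $\log_2e_k\le-k^2/(2a')+O(k)$ for every $a'>p-1$. Choosing $a'\in(p-1,a)$ proves (iii).
\end{proof}

Our main result follows. It assumes nothing about the generated points or matrices beyond the choice of $x_0$.

\begin{theo}\label{t:localmain}
Let $x^*$ be a Pareto critical point with affinely independent gradients and multiplier $\lambda^*$, and suppose that (\ref{SSOSC}) holds. For every positive definite $B_0$ and all $\sigma,\gamma\in(0,1)$, there is $\delta>0$ with the following property. If $\|x_0-x^*\|\le\delta$, then VMM-BFGS either stops at a Pareto critical point or converges Q-superlinearly to a Pareto critical point $\bar x$. In the second case, statements {\rm(i)} and {\rm(ii)} of Theorem \ref{t:main} hold at $\bar x$. If in addition all $\lambda_i^*>0$, then for every $a>n-m$,
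\[
\|x_k-\bar x\|\le2^{-k^2/(2a)}\qquad\text{for all large }k .
\]
\end{theo}

\begin{proof}
By Lemma \ref{l:stable}, $x^*$ has a neighbourhood $U$ in which every Pareto critical point is regular and has a Jacobian of rank $m-1$. If $\lambda^*$ is positive, we may assume that the multipliers of these points are positive too. Apply Theorem \ref{t:local} with $\mathcal B=\{B_0\}$. An infinite sequence converges to a critical point $\bar x\in U$ and satisfies (\ref{curv}). Theorem \ref{t:main} therefore applies at $\bar x$, and in part (iii) we have $p-1=n-m$.
\end{proof}

\begin{coro}
Let all $F_i$ be strongly convex, and let every Pareto optimum have a unique multiplier. (For $m=2$ it suffices that the two minimizers differ.) Then the conclusions of Theorem \ref{t:main} hold for every convergent infinite sequence generated by VMM-BFGS. If $\eta<\infty$, then for all $x_0$ and $B_0$, Algorithm \ref{alg} either stops at a Pareto optimum or converges to one at which these conclusions hold.
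\end{coro}

\begin{proof}
Every Pareto critical point is a Pareto optimum, is regular, and satisfies condition (a) of Theorem \ref{t:main}. Now use Theorem \ref{t:global}. For $m=2$, two different multipliers would force both gradients to vanish.
\end{proof}

\begin{rem}
The hypotheses of \cite[Theorem 4]{CLY} force the aggregated Hessian to be positive definite on $\R^n$, whereas Theorem \ref{t:localmain} does not. For instance, it applies at the origin to $F(z_1,z_2)=(z_1-z_1^2+z_2^2,\ -z_1-z_1^2+z_2^2)$, for which every $\nabla^2F_\lambda$ is indefinite. On the other hand, we use H\"older continuity and (R1), which are not among the hypotheses of that theorem.
\end{rem}

\begin{rem}
If $p=1$ in Theorem \ref{t:main}(iii), then $Q_k=0$, and (\ref{D1}) and (\ref{D2}) give $e_{k+1}=O(e_ke_{k-1}^\nu)$. For $\nu=1$ this is the error recursion of the secant method. In Theorem \ref{t:localmain} this case occurs when $m=n$ and $\lambda^*$ is positive.
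\end{rem}

\section{Examples}

In both examples $\eta=\infty$, and a linear change of variables turns $B_0$ into the identity matrix used in \cite{CLY}. The first shows that (R1) cannot be removed from Theorem \ref{t:main}.

\begin{exam}
Let
\[
H=\begin{pmatrix}8&5\\5&25\end{pmatrix},\quad S=\begin{pmatrix}0&-1\\1&1\end{pmatrix},\quad B_0=\frac1{21}\begin{pmatrix}200&160\\160&275\end{pmatrix},\quad x_0=\begin{pmatrix}5\\0\end{pmatrix}.
\]
Consider the strongly convex quadratics $F_1(x)=\frac12x^\T Hx$, $F_2(x)=F_1(S^{-1}x)$ and $F_3(x)=F_1(S^{-2}x)$. The vector $d=(-5,1)^\T$ satisfies
\[
B_0d=-\nabla F_1(x_0)=-(40,25)^\T,\qquad JF(x_0)d=-(175,560,525)^\T .
\]
So the optimality condition in the proof of Lemma \ref{l:basic} shows that $\lambda^0=(1,0,0)$ is the unique minimizer in Step 1, and $d_0=d$. Since $F_1(x_0+d)-F_1(x_0)=-175/2=\theta_0$, the unit step is accepted for every $\sigma$. We find $y_0=(-35,0)^\T$ and
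\[
x_1=\begin{pmatrix}0\\1\end{pmatrix}=\tfrac15Sx_0,\qquad B_1=\frac1{21}\begin{pmatrix}155&40\\40&200\end{pmatrix}=S^{-\T}B_0S^{-1}.
\]
Because $S^3=-I$, the substitution $x\mapsto\frac15Sx$ permutes the objectives cyclically and divides them by $25$. Hence the iteration commutes with the map $(x,B)\mapsto(\frac15Sx,S^{-\T}BS^{-1})$. It follows that $x_{k+3}=-x_k/125$ and $B_{k+3}=B_k$ for all $k$. The convergence is only linear, although conditions (a)--(c) of Theorem \ref{t:main} all hold and every aggregated Hessian is positive definite.
\end{exam}

The second example shows that the exponent in Theorem \ref{t:localmain} cannot be improved when $n-m=1$.

\begin{exam}
Write $x=(z,z')\in\R^2\times\R^{m-1}$, and let $F_i(x)=\frac12\|x\|^2+\ell_i^\T z'$, where $\ell_1,\dots,\ell_m$ are affinely independent and sum to zero. Start with $z_0'=0$ and $B_0^{-1}=I+a_0w_0w_0^\T$, where $w_0$ is a unit vector in the $z$-plane and $0<a_0\le1-\sigma$.

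By induction, $\lambda^k$ is the uniform weight, the iterates stay in the $z$-plane, and $y_k=s_k$. By (\ref{inv}), $B_k^{-1}=I+a_kw_kw_k^\T$ with unit vectors $w_k$ in that plane, where
\[
w_{k+1}\perp u_k,\qquad a_{k+1}=(1-t_k)a_k,\qquad t_k=(w_k^\T u_k)^2 .
\]
Unit steps are accepted because $q_k\ge1/(2-\sigma)$. Thus $s_{k+1}=-a_k(w_k^\T s_k)B_{k+1}^{-1}B_kw_k$. As long as $t_k>0$, this gives $u_{k+1}=\pm w_k+O(a_k)$, and hence
\[
t_{k+1}=1-t_k+O(a_k),\qquad\|s_{k+1}\|/\|s_k\|=a_k\sqrt{t_k}\,(1+O(a_k)).
\]
Choose $z_0$, of any length, so that $t_0=\frac12$. If $a_0$ is small, induction gives $a_k\le(\frac34)^ka_0$ and $|t_k-\frac12|\le Ka_0$, with an absolute constant $K$. Hence $x_k\to0$ and $a_k\ge(\frac12-Ka_0)^ka_0$, so that
\[
\liminf_{k\to\infty}k^{-2}\log_2\|x_k\|\ge\tfrac12\log_2(\tfrac12-Ka_0).
\]
The right side tends to $-\frac12$ as $a_0\to0$. So the bound of Theorem \ref{t:localmain} fails in general for every $a\in(0,1)$.
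\end{exam}

\section{Conclusions}

We have derived the superlinear convergence of VMM-BFGS from the BFGS update itself. The findings are as follows.
\begin{enumerate}
\item The unmodified method converges locally and Q-superlinearly from every positive definite initial matrix, under affine independence and the strong second-order sufficient condition. Neither convexity nor positivity of the multipliers is needed.
\item The error is at most $(K/k)^k$. If the multipliers are positive, it is eventually at most $2^{-k^2/(2a)}$ for every $a>n-m$.
\item The aggregated line search does not give global convergence, even for strongly convex objectives. For such objectives the test (\ref{safe}) restores it and preserves the local rates.
\end{enumerate}
Our rates are asymptotic, and the neighbourhood in Theorem \ref{t:localmain} depends on $B_0$. We have not given lower bounds for $n-m\ge2$. Nor have we decided whether convergence to a regular point is superlinear when none of the conditions (a)--(c) of Theorem \ref{t:main} holds.

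\end{document}
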